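# Approximate Degree Determines the Statistical Query Complexity of One-Hidden-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Vempala, Wilmes and Xie proved a statistical query lower bound for one-hidden-layer networks. It requires sharp units that combine into a nearly periodic wave, queries that are Lipschitz in the label, and a batch size bounded by a fixed polynomial. We remove these restrictions and determine how the complexity depends on the activation and its sharpness. For any Lipschitz activation, let $d$ be the degree needed to approximate one unit to inverse polynomial accuracy. For $d\le\sqrt n$, learning polynomial-size networks from exact labels, over any isotropic logconcave distribution on $\mathbb R^n$, requires a number of queries or a batch size of $n^{\Omega(d/\log^2 d)}$. Over Gaussian inputs, polynomial regression costs $n^{O(d)}$, up to a polynomial change in the accuracy defining $d$. Two consequences follow. Every nonaffine Lipschitz activation has complexity $2^{\Omega(n)}$ with polynomially bounded weights. Sigmoid networks with unit-norm weights have complexity $n^{\tilde\Theta(\log^2 n)}$ over Gaussian inputs.

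## 1 Introduction

The approximation power of a hidden layer has a complete description: a continuous activation is universal exactly when it is not a polynomial [LLPS]. Much less is known about how the activation affects the cost of learning.

Song, Vempala, Wilmes and Xie [SVWX] assemble sigmoids of sharpness $s$ into a nearly periodic function. They show that learning the resulting networks over a logconcave product distribution takes exponentially many Lipschitz queries at batch size of order $s^2n$. Their argument extends to activations that can be combined into a decaying bump. Their experiments show a transition when $s\sqrt n$, which is essentially the norm of the weights, passes a constant.

Which activations are hard, at which sharpness, and how hard are they? We show that one quantity answers all three questions, even when the learner can use every bit of the label.

### 1.1 Statistical query algorithms

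Let $\mathcal D$ be a distribution on $\mathbb R^n$ and $f$ an unknown function. A statistical query (SQ) is a measurable map $h:\mathbb R^n\times\mathbb R\to[0,1]$. The oracle $\mathrm{VSTAT}(Q)$, which models batch size $Q$, returns $p=\mathbb E_{x\sim\mathcal D}\,h(x,f(x))$ with error at most $\max\{1/Q,\sqrt{p(1-p)/Q}\}$. We impose no continuity on $h$ and add no label noise. Algorithms may be adaptive and randomized, may know $\mathcal D$, and may output any function $g$.

Call a class **$Q$-hard** if it supports a random function $f$ with the following property. For every isotropic logconcave $\mathcal D$ and every algorithm making at most $Q$ queries to $\mathrm{VSTAT}(Q)$, there is a valid oracle under which, with probability $1-o(1)$,
$$\operatorname{Var}_{\mathcal D}f\ge\tfrac12\qquad\text{and}\qquad \mathbb E_{\mathcal D}(f-g)^2\ge \operatorname{Var}_{\mathcal D}f-1/Q. \tag{1.1}$$
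Thus the algorithm gains at most $1/Q$ over a constant predictor.

### 1.2 Main result

Let $\sigma:\mathbb R\to\mathbb R$ be $1$-Lipschitz. It may depend on $n$, so weights of norm $R\ge1$ are covered by passing to $\sigma(Rz)/R$. Let $\mathrm{Net}_\sigma(B)$ consist of the functions
$$f(x)=a_0+\sum_{i=1}^m a_i\,\sigma(w_i\cdot x+b_i),\qquad |w_i|\le1,\quad b_i\in\mathbb R,$$
for which the *width* $m$, the *mass* $\sum_{i\ge1}|a_i|$, and $|f(0)|$ are at most $B$.

Write $\gamma$ for the standard Gaussian measure in any dimension. The **approximate degree** $\deg_\varepsilon(\sigma)$ is the least $d$ such that every function $\sigma(\alpha z+b)$ with $|\alpha|\le1$ is within $\varepsilon$ in $L^2(\gamma)$ of a polynomial of degree at most $d$.

**Theorem 1.1.** *There is an absolute constant $C_0$ with the following property. For every $\kappa>0$ there are $c,d_0>0$ such that, for all large $n$, for $\varepsilon=n^{-\kappa}$, and for every $1$-Lipschitz $\sigma$:*

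1. *If $d<\deg_\varepsilon(\sigma)$ is an integer with $d_0\le d\le\sqrt n$, then $\mathrm{Net}_\sigma(\varepsilon^{-C_0})$ is $n^{cd/\log^2d}$-hard.*
2. *If $\deg_\varepsilon(\sigma)>n^3$, then $\mathrm{Net}_\sigma(\varepsilon^{-C_0})$ is $2^{cn}$-hard.*

For small $\kappa$ the hard networks have sublinear width. The following standard upper bound limits any further improvement of part 1 to the factor $\log^2d$ and a polynomial change in $\varepsilon$.

**Proposition 1.2.** *Let $d=\deg_\varepsilon(\sigma)$. Over Gaussian inputs, $\mathrm{Net}_\sigma(B)$ can be learned to $L^2$ error $(B+1)\varepsilon$ with $Q=n^{O(d+1)}\mathrm{poly}(B/\varepsilon)$ queries to $\mathrm{VSTAT}(Q)$.*

*Proof.* The target is within $B\varepsilon$ of a polynomial of degree $d$. It suffices to estimate its Hermite coefficients of degree at most $d$ to accuracy $\varepsilon(n+1)^{-d/2}$. Each is the mean of a variable with second moment at most $3^d\mathrm{poly}(n,B)$. After truncation and rescaling, each takes one query. ∎

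**Corollary 1.3.** *Fix any Lipschitz activation that is not affine. Its networks of polynomial width and mass, with weights of norm $O(n^{3/2})$, are $2^{\Omega(n)}$-hard.*

Affine activations give linear regression, so this is a dichotomy for Lipschitz activations.

**Corollary 1.4.** *Consider networks of logistic units $1/(1+e^{-z})$ with weights of norm at most $R$, and with width, mass and $|f(0)|$ at most $n^{C}$, for a constant $C\ge C_0$. Over Gaussian inputs, the least $Q$ for which $Q$ queries to $\mathrm{VSTAT}(Q)$ achieve squared error $1/4$ lies between $n^{\Omega(d/\log^2d)}$ and $n^{O(d)}$, where*
$$d=\begin{cases}R^2\log^2n,&(\log n)^{-1/2}\le R\le n^{1/5},\\[2pt] \log n/\log(1/R),&n^{-o(1)}\le R\le1/\log n.\end{cases}$$
*For $R\le n^{-\Omega(1)}$ it is polynomial.*

For this class, superpolynomial hardness therefore begins at $R=n^{-o(1)}$, well below the constant threshold observed for the waves of [SVWX]. Our networks are less simple than theirs: they are not explicit, and their output gate is a weighted sum with real coefficients.

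### 1.3 Related work

Shamir [Sh] proved lower bounds for gradient methods on periodic targets. Goel et al. [GGJKK] and Diakonikolas et al. [DKKZ] proved superpolynomial bounds for one hidden layer against *correlational* queries. Polynomial regression is known to be essentially SQ-optimal for *agnostic* learning [DKPZ]. Li, Zadik and Zampetakis [LZZ] proved cryptographic hardness for ReLU networks with label noise.

Exact labels are a real obstacle. Vempala and Wilmes [VW] observed that unrestricted queries quickly learn any finite family whose members differ almost everywhere. Our families are continuous, which avoids this. Chen, Gollakota, Klivans and Meka [CGKM] proved a general SQ bound with exact labels for *two* hidden ReLU layers. We know of no published superpolynomial bound in that model for one hidden layer with Gaussian inputs and polynomial weights.

The closest construction is due to Oko, Song, Suzuki and Wu [OSSW]. They show that there are "superorthogonal" polynomials, whose first few powers have no low-degree Hermite components. By summing many of these, they obtain SQ bounds with arbitrarily large constant exponent, for Gaussian inputs and noisy labels. We use their idea of summing such functions. Related link functions appear in [DPLB], and the use of moment matching goes back to [DKS]. Our main contribution is to build these functions from a *prescribed* activation, with polynomial width and nearly optimal order of orthogonality.

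### 1.4 Proof ideas

An arbitrary activation need not combine into a periodic function. We replace periodicity by finitely many equations: the powers $\phi,\dots,\phi^k$ should have no Hermite components of degrees $1,\dots,k$. A sum of many randomly oriented copies of such a $\phi$ has nearly independent values at two typical inputs. The other summands smooth each copy, so this holds in total variation without label noise.

To solve the equations, we start from an approximate solution, approximate it by a network, and correct it using Brouwer's theorem. There are three cases.

- If $d$ is large and $\sigma$ has enough content at very high frequencies, that content both limits the accuracy of approximation and supplies the harmonics needed for the correction.
- If $d$ is large and $\sigma$ lacks such content, approximation is exponentially accurate. When this alone is insufficient, we use $O(\log k)$ variables and a skewed lattice basis in which the required harmonics have low frequency.
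- If $d$ is small, we start from a quadratic form in random polynomials.

## 2 The complexity of learning sums of balanced functions

From now on, $c$ and $C$ denote positive absolute constants, and logarithms are natural. Let $\Pi$ be the orthogonal projection of $L^2(\gamma)$ onto Hermite degrees $1,\dots,k$.

**Definition 2.1.** A function $\phi:\mathbb R^r\to\mathbb R$ is **$(k,B,\delta)$-balanced** if it is $B$-Lipschitz, has mean $0$ and variance $1$ under $\gamma$, and satisfies $\|\Pi(\phi^a)\|_2\le\delta B^a$ for $1\le a\le k$.

Given such a $\phi$ and a number $\rho\ge\sqrt n$, set $N=B^{20}$ and
$$f_W(x)=N^{-1/2}\sum_{j=1}^N\phi(W_jx),$$
where the matrices $W_j\in\mathbb R^{r\times n}$ have independent $\mathcal N(0,\rho^{-2})$ entries. Let $\Sigma(x,x')$ be the $2\times2$ Gram matrix of $x/\rho$ and $x'/\rho$.

**Theorem 2.2.** *Let $B\ge C$ be an integer, let $2\le k\le B$ and $r\le B$, and let $\phi$ be $(k,B,\delta)$-balanced. Let $\theta\in(0,1)$ satisfy $\big(\frac{1+\theta}{1-\theta}\big)^r\le B$. Suppose $\mathcal D$ is isotropic logconcave and $\Pr[\|\Sigma(x,x')-I\|>\theta]\le\beta$ for independent $x,x'\sim\mathcal D$. Put*
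$$\tau=B^{21}\big(\delta+\theta^{k/4}+B^{-k}\big)+\beta,\qquad Q=\tau^{-1/8}.$$
*For any algorithm making at most $Q$ queries to $\mathrm{VSTAT}(Q)$, there is a valid oracle under which $f_W$ satisfies (1.1) except with probability $B^C\tau^{1/8}$.*

We prove this in Section 5.

## 3 Balanced one-layer functions

A *unit* on $\mathbb R^r$ is a function $\sigma(v\cdot z+b)-\sigma(b)$ with $|v|\le1/2$. A *network* on $\mathbb R^r$ is a constant plus a finite linear combination of units. We write $\mathrm{poly}$ for any quantity bounded by $\varepsilon^{-C}$, and assume that $d$ and $1/\varepsilon$ exceed a large absolute constant.

Fix a smooth even function $\vartheta$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$. Then $\chi(\xi)=\vartheta(\xi/2)-\vartheta(\xi)$ is nonnegative and supported on $1\le|\xi|\le4$. Let $\sigma_{<t}$ and $\sigma_t$ be obtained from $\sigma$ by the Fourier multipliers $\vartheta(\xi/t)$ and $\chi(\xi/t)$. Since $\sigma$ is $1$-Lipschitz,
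$$A(t):=\|\sigma_t\|_\infty\le C/t,\qquad \|\sigma_{<t}'\|_\infty\le C,\qquad \sigma=\sigma_{<t}+\sum_{j\ge0}\sigma_{2^jt}.$$

Put $t_0=\sqrt d/8$. The only further property of $\sigma$ that we use is
$$A(t)\min\{1,t/t_0\}^d\ge\varepsilon^2\quad\text{for some }t>0. \tag{3.1}$$
The left side is at most $C/t_0$, so (3.1) implies $d\le\mathrm{poly}$.

**Lemma 3.1.** *If $d<\deg_\varepsilon(\sigma)$, then (3.1) holds.*

*Proof.* The Hermite tail of a function $g$ beyond degree $d$ has norm at most $\|g^{(d+1)}\|_2/\sqrt{(d+1)!}$. Bernstein's inequality gives $\|\sigma_t^{(d+1)}\|_\infty\le(4t)^{d+1}A(t)$. It also gives $\|\sigma_{<t}^{(d+1)}\|_\infty\to0$ as $t\to0$. Hence the tail of $\sigma(\alpha z+b)$, for $|\alpha|\le1$, has norm at most
$$\sum_{t\in t_02^{\mathbb Z}}A(t)\min\{1,t/t_0\}^{d+1}. \tag{3.2}$$
If (3.1) fails, this is at most $2\varepsilon^2+\sum_{j\ge1}\min\{\varepsilon^2,C2^{-j}\}<\varepsilon$. ∎

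The next lemma is the core of the paper. Its proof occupies Section 4.

**Lemma 3.2.** *Assume (3.1). For some $B\le\mathrm{poly}$ there is a $(k,B,\delta)$-balanced network on $\mathbb R^r$, of width and mass at most $B$, with $k\le d$ and the following parameters.*

*(a) If $\log^2d\le\log(1/\varepsilon)$, we may take $k\ge cd/\log^2d$, $\delta=0$ and $r\le d^{10}$.*

*(b) If $d>4\log(1/\varepsilon)$, we may take $k\ge cd$, $\delta\le e^{-cd}$ and $r=1$.*

*Proof of Theorem 1.1.* We use two facts about an isotropic logconcave vector $X\in\mathbb R^n$. Guédon and Milman [GM] proved that, for all $u\ge0$,
$$\Pr\big[\big||X|-\sqrt n\big|\ge u\sqrt n\big]\le C\exp(-c\sqrt n\min\{u^3,u\}).$$
Also, the density of $X$ is at most $(Cn)^{n/2}$ [LV], which implies $\Pr[|X|\le c]\le e^{-n}$.

Both facts apply to $ax+bx'$ when $a^2+b^2=1$. Applying the first to $x$, $x'$ and $(x+x')/\sqrt2$ shows that for $\rho=\sqrt n$ we may take $\beta=C\exp(-c\theta^3\sqrt n)$.

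Take $\phi$ from Lemmas 3.1 and 3.2, enlarge $B$ to $\lceil\varepsilon^{-C}\rceil$, and apply Theorem 2.2 as follows. Implied constants in this proof may depend on $\kappa$.

If $\log^2d\le\log(1/\varepsilon)$, use (a) with $\rho=\sqrt n$ and $\theta=n^{-1/12}$. Here $r,k\le n^{o(1)}$, so the hypotheses hold, and $\tau\le n^{-\Omega(k)}$ once $d\ge d_0$.

If $\log^2d>\log(1/\varepsilon)$ and $d\le\sqrt n$, use (b) with $\rho=\sqrt n$ and $\theta=1/2$. Now $d/\log n\to\infty$, so $\tau\le2^{-\Omega(d)}\le n^{-\Omega(d/\log^2d)}$.

For part 2, use (b) with $d=n^3$. Except with probability $Ce^{-n}$, both $|x|$ and $|x'|$ are at most $Cn$. Apply the small-ball bound on a net of $O(n)$ points of the unit circle. Except with total probability $e^{-n/2}$, we get $c\le|ax+bx'|\le Cn$ on the whole circle. We may therefore take $\rho=Cn$, $\theta=1-c/n^2$ and $\beta=e^{-n/2}$. This gives $\tau\le2^{-\Omega(n)}$.

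In each case $B^C\tau^{1/8}=o(1)$, and the width, mass and value at $0$ of $f_W$ are at most $\mathrm{poly}$ in size. Each weight $W_j^{\top}v$ has norm at most $1$ except with probability $e^{-cn}$. Conditioning on all these events completes the proof. ∎

### 3.1 Particular activation functions

The proof above used the approximate degree only through (3.1), which we now check directly with $\varepsilon=1/n$.

*Proof of Corollary 1.3.* Scale $\sigma$ to be $1$-Lipschitz. If $A$ vanished identically, the Fourier transform of $\sigma$ would be supported at $0$. Then $\sigma$ would be a polynomial, and hence affine. So $A(t_1)>0$ for some $t_1$.

Take $d=n^3$ and $R=t_0/t_1$. For $\sigma(Rz)/R$, the left side of (3.1) at $t=t_0$ is $A(t_1)/R$. This is at least $n^{-2}$ for large $n$. ∎

*Proof of Corollary 1.4.* The derivative of the logistic function $\sigma$ has Fourier transform $\pi\xi/\sinh\pi\xi$. Therefore
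$$ce^{-13t}\le\frac{\sigma_t'(0)}{4t}\le A(t)\le C\int_t^{4t}\frac{d\xi}{\sinh\pi\xi}\le Ce^{-t}.$$
Passing to $\sigma(Rz)/\max\{1,R\}$ replaces $A(t)$ by $A(t/R)/\max\{1,R\}$.

In the first range, (3.1) holds with $d=\lfloor R^2\log^2n/4\rfloor$ and $t=t_0$. Conversely, take $d$ to be a large multiple of $R^2\log^2n$. Splitting (3.2) at $t_0/2$ bounds it by any prescribed inverse polynomial.

In the second range, (3.1) holds with $d=\lfloor\log n/(2\log(1/R))\rfloor$ and $t=R$. Conversely, Cauchy's estimate gives $|\sigma^{(j)}|\le Cj!$, so the Hermite tail is at most $C(R\sqrt{d+1})^{d+1}$. For $R\le1/\log n$, this is below any prescribed inverse polynomial at some $d=O(1+\log n/\log(1/R))$. Proposition 1.2 gives the upper bounds. ∎

## 4 Complete proof of Lemma 3.2

Throughout this section, $\|\cdot\|$ is the norm of $L^q(\mathcal N(0,L^2I_r))$, where $2\le q\le d$ and $1\le L^2\le d$. We set $D=d^8$.

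### 4.1 Waves from an arbitrary activation

The first lemma is a quantitative form of Cybenko's duality argument [Cy], combined with Fourier division as in Wiener's lemma.

**Lemma 4.1.** *Suppose $A(t)>0$ and let $s=\min\{t,d^2\}/2$. Let $|\xi|\le s/2$, and let $z^\alpha$ be a monomial of degree $p\le d$. The real and imaginary parts of $z^\alpha e^{i\xi\cdot z}$ are within $e^{-d}$ of networks of mass at most*
$$M=d^{C(p+1)}s^{-p}/A(t).$$

*Proof.* Let $g$ have mean zero and norm at most $1$ in the dual space. Put $G(\xi)=\mathbb E[ge^{i\xi\cdot z}]$, and let $\mu$ be the supremum of $|\mathbb E[gu]|$ over units $u$. By the Hahn–Banach theorem, it suffices to show that $|\partial^\alpha G(\xi)|\le M\mu+e^{-d}/2$.

Let $\Gamma$ be the maximum of $|G|$ on the ball of radius $s$. By Hölder's inequality, the $j$th derivative of $G$ along any line is at most $(L\sqrt{qj})^j\le(d\sqrt j)^j$.

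Consider a segment in the ball of length at least $s$. The Taylor polynomial of degree $D-1$ at its midpoint approximates the $j$th derivative of $G$ along the segment to within $(D/s)^j\zeta$, where $\zeta=(es/d^3)^D$. Markov's inequality for polynomials then bounds that derivative by
$$(2D^2/s)^j(\Gamma+2\zeta),\qquad j\le d. \tag{4.1}$$
By polarization, $|\partial^\alpha G(\xi)|\le(2eD^2/s)^p(\Gamma+2\zeta)$. Since $3\zeta(2eD^2/s)^p\le e^{-d}/2$, it remains to prove that $\Gamma\ge\zeta$ implies $\Gamma\le CD^2\mu/A(t)$.

Let $G_1(y)=G(yv)$, where the unit vector $v$ points to a maximizer of $|G|$. By (4.1), $|G_1'|\le6D^2\Gamma/s$ on $[-s,s]$. Thus $|G_1|\ge\Gamma/2$ on an interval $I\subseteq[-s,s]$ of length $s/(12D^2)$. Call its center $y_0$.

Split $\chi(y/t)$ into $O(D^2)$ smooth pieces $\chi_j$ with $|\chi_j|\le1$ and $|\chi_j'|\le CD^2/t$. Each is supported on an interval of length $t/(12D^2)$ whose center $y_j$ satisfies $|y_j|\ge t$. Then $\lambda_j=y_0/y_j$ has modulus at most $s/t\le1/2$, and multiplication by $\lambda_j$ maps this interval into $I$.

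The function $F_j(b)=\mathbb E[g\,\sigma(\lambda_jv\cdot z+b)]$ is bounded by $\mu$. It is obtained from $\sigma$ by the multiplier $G_1(\lambda_jy)$. Consequently
$$\sigma_t=\sum_j\check m_j*F_j,\qquad m_j(y)=\chi_j(y)/G_1(\lambda_jy).$$
The kernels $\check m_j$ are Schwartz functions, so Fubini's theorem justifies this identity. We have $|m_j|\le2/\Gamma$ and $|m_j'|\le CD^2/(t\Gamma)$. Hence
$$\|\check m_j\|_1\le C\big(\|m_j\|_2\|m_j'\|_2\big)^{1/2}\le C/\Gamma,$$
with these norms taken for Lebesgue measure. It follows that $A(t)\le CD^2\mu/\Gamma$. ∎

To control the width, we combine Maurey's sampling argument [P] with a basis of maximal volume.

**Lemma 4.2.** *Suppose every unit is within $\lambda$ of a fixed subspace of dimension $m$. Then every network of mass $M$ is within $\eta$ of a network of mass at most $(2m+1)M$ and width at most $m+1+Cq\big((m+1)M\lambda/\eta\big)^2$.*

*Proof.* For each unit $u$ of the network, choose an approximant $\bar u$ in the subspace. Choose units $u_i$ whose approximants form a basis of maximal volume for the span of all the $\bar u$. By Cramer's rule, $\bar u=\sum_ic_i(u)\bar u_i$ with $|c_i(u)|\le1$. So $u'=u-\sum_ic_i(u)u_i$ has norm at most $(m+1)\lambda$.

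The network is a constant, plus a combination of the $u_i$ of mass at most $mM$, plus $\sum_ua_uu'$. Replace the last sum by an unbiased average of $S$ terms sampled with probabilities $|a_u|/M$. Symmetrization and Khintchine's inequality bound the expected error by $C\sqrt{q/S}\,(m+1)M\lambda$. ∎

Let $c_0=10^{-5}$ and
$$A_*=\max\Big\{e^{-c_0d},\ \sup_{t\ge d^2}A(t)\Big\}.$$
Call $\sigma$ **rough** if $A_*>e^{-c_0d}$. Lemma 4.2 always applies with
$$m\le D^r,\qquad\lambda=CdA_*. \tag{4.2}$$
Indeed, $\|\sigma-\sigma_{<d^2}\|_\infty\le dA_*+C2^{-d}$. By Bernstein's inequality, $\sigma_{<d^2}(v\cdot z+b)$ is within $C(d^3\sqrt D)^D/D!\le C(e/d)^D$ of its Taylor polynomial of degree $D-1$.

### 4.2 From approximate to exact solutions

Here vectors carry the maximum norm and matrices the corresponding operator norm.

**Lemma 4.3.** *Let $F$ be a continuous map from a normed space to $\mathbb R^m$, let $J$ be a linear map between the same spaces, and let $\Lambda\ge\max\{m,10\}$. Suppose $\phi_0,e_1,\dots,e_m$ satisfy:*

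1. *$|Jh|\le\Lambda\|h\|$ for all $h$, and $|F(\phi_0+h)-F(\phi_0)-Jh|\le\Lambda\|h\|^2$ for $\|h\|\le1/\Lambda$.*
2. *$\|e_i\|\le\Lambda$, and the matrix $E$ with columns $Je_i$ has $\|E^{-1}\|\le\Lambda$.*
3. *$|F(\phi_0)|\le\eta\le\Lambda^{-20}$.*

*If $\|\tilde\phi_0-\phi_0\|\le\eta$ and $\|\tilde e_i-e_i\|\le\Lambda^{-4}$, then $F$ vanishes at some $\phi=\tilde\phi_0+\sum_iu_i\tilde e_i$ with $|u|\le\Lambda^3\eta$ and $\|\phi-\phi_0\|\le\Lambda^{-14}$.*

*Proof.* For $|u|\le\Lambda^3\eta$ we have $\|\phi-\phi_0\|\le3\Lambda^5\eta$. Hence
$$|F(\phi)-Eu|\le\eta+\Lambda\eta+\Lambda\eta+9\Lambda^{11}\eta^2\le4\Lambda\eta.$$
So $u\mapsto u-E^{-1}F(\phi)$ maps this cube into itself, and Brouwer's theorem gives a fixed point. ∎

If a network satisfies $\Pi(\phi^a)=0$ for all $a\le k$ and has variance at least $1/4$, then centering and scaling makes it balanced with $\delta=0$.

### 4.3 Large degree

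Assume $d>4\log(1/\varepsilon)$. The $t$ in (3.1) must be at least $t_0/2$, since otherwise the left side is at most $C2^{-d}<\varepsilon^2$. Thus Lemma 4.1 applies with
$$|\xi|\le\sqrt d/64,\qquad M\le d^{C(p+1)}\varepsilon^{-2}. \tag{4.3}$$

Take $r=1$, $\omega=\sqrt d/64$, $k=\lfloor10^{-6}d\rfloor$ and $q=L^2=2k$. The $L^{2k}(\gamma)$ norm is then at most $2\|\cdot\|$.

Let $H_0,\dots,H_k$ be the Hermite functions. They are orthonormal in $L^2(\mathbb R)$, they are eigenfunctions of the Fourier transform, and $H_l$ is a polynomial of degree $l$ times $e^{-z^2/2}$. Cramér's inequality and Mehler's formula with parameter $1/3$ give
$$|H_l(z)|\le\min\{1,2^ke^{-z^2/4}\}\le2e^{-z^2/(4k)}. \tag{4.4}$$
The Fourier transforms of $H_l$ and of $H_lH_{l'}$ are therefore at most $C4^ke^{-\omega^2/8}\le e^{-2c_0d}$ outside $(-\omega,\omega)$.

Let $T_a$ be the Chebyshev polynomials. For $1\le a,b\le k$ and $0\le l\le k$, define
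$$F_{a,l}(\phi)=\int T_a(\phi)H_l\,dz,\qquad\phi_0=\cos\omega z,\qquad e_{b,l}=\tfrac2b\sin(\omega z)\sin(b\omega z)H_l(z).$$
If $F(\phi)=0$, then $\Pi(\phi^a)=0$ for all $a\le k$.

We check Lemma 4.3 with $J$ the derivative of $F$ at $\phi_0$, with $\Lambda=k^5$, and with $\eta=\min\{A_*,\Lambda^{-20}\}\ge e^{-c_0d}$. Markov's inequality gives $|T_a^{(j)}|\le k^{2j}$ on $[-1,1]$. By (4.4), the term of order $j$ in $F(\phi_0+h)$ is at most $C\sqrt k\,(k^2\|h\|)^j/j!$. This proves condition 1.

Since $T_a'(\cos y)\sin y=a\sin ay$,
$$J_{a,l}\,e_{b,l'}=\frac{2a}b\int\sin(a\omega z)\sin(b\omega z)H_lH_{l'}\,dz=\mathbf 1_{a=b,\,l=l'}+O(ke^{-2c_0d}).$$
This proves condition 2. Condition 3 follows from $T_a(\phi_0)=\cos a\omega z$.

By (4.3), Lemma 4.2 and (4.2), there is a network $\tilde\phi_0$ within $\eta$ of $\phi_0$. Its mass and width are at most $\mathrm{poly}$, because $\lambda/\eta\le\mathrm{poly}$.

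**Suppose $\sigma$ is rough.** By Fourier inversion and (4.4), each $e_{b,l}$ is uniformly within $e^{-c_0d}$ of a superposition of sinusoids. These have frequencies at most $(k+2)\omega\le d^2/4$ and total weight at most $C\sqrt k$.

Apply Lemma 4.1 at some $t\ge d^2$ with $A(t)\ge A_*/2$. By convexity, $e_{b,l}$ is within $\Lambda^{-4}/2$ of a network of mass $M\le\mathrm{poly}/A_*$. Since $M\lambda\le\mathrm{poly}$, Lemma 4.2 gives a network $\tilde e_{b,l}$ within $\Lambda^{-4}$ of $e_{b,l}$, with width at most $\mathrm{poly}$ and mass at most $\mathrm{poly}/A_*$.

Lemma 4.3 uses these networks with coefficients at most $\Lambda^3A_*$. The exact solution therefore has mass and width at most $\mathrm{poly}$, and its variance is close to $1/2$. This proves both (a) and (b) in this case.

**Suppose $\sigma$ is not rough.** Center and scale $\tilde\phi_0$ to obtain $\phi$, which is within $Ce^{-c_0d}$ of $\sqrt2\cos\omega z$ in $L^{2k}(\gamma)$. In any dimension, the squared norm of the part of $e^{i\xi\cdot z}$ of Hermite degree at most $j$ is
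$$\Pr[\mathrm{Poisson}(|\xi|^2)\le j]\le e^{j-|\xi|^2/2}. \tag{4.5}$$
Each $\cos^a\omega z$ is a convex combination of exponentials with frequencies in $\omega\mathbb Z$. By (4.5) and Hölder's inequality, $\|\Pi(\phi^a)\|_2\le Ca2^ae^{-c_0d}$ for $a\le k$. This completes the proof of (b).

### 4.4 Intermediate and small degree

It remains to prove (a) when $\sigma$ is not rough or $d\le4\log(1/\varepsilon)$. Set
$$k=\lfloor c_1d/\log^2d\rfloor,\qquad q=2k,\qquad L=1,\qquad\Lambda=k^{C_1k},\qquad\eta=\Lambda^{-20}.$$
We choose the absolute constants in this order: $C_1$ large, then $C_2$ below large, then $c_1$ small. Note that $k^{O(k)}=e^{O(d/\log d)}$.

A **seed** is a list of functions $\phi_0,g_0,\dots,g_{k-1}$ on $\mathbb R^r$, with $r\le k^{10}$, such that:

- All have $L^{4k}(\gamma)$ norm at most $k^4$, and $\operatorname{Var}\phi_0\ge1$.
- $\|\Pi(\phi_0^a)\|_2\le\eta$ for $a\le k$.
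- There is a matrix $(U_{ab})_{0\le a,b<k}$ with $\|U^{-1}\|\le k^{3k}$ for which the part of $\phi_0^ag_b-U_{ab}$ of Hermite degree at most $2k$ has norm at most $\eta$.

Let $h_\alpha$, $1\le|\alpha|\le k$, be the orthonormal Hermite polynomials. Every seed satisfies the hypotheses of Lemma 4.3 with
$$F_{a,\alpha}(\phi)=\tfrac1{a+1}\mathbb E[\phi^{a+1}h_\alpha],\qquad e_{b,\alpha}=g_bh_\alpha,\qquad0\le a,b<k.$$
Indeed, there are at most $k^{11k}$ equations. Condition 1 and the bound on $\|e_{b,\alpha}\|$ follow from Hölder's inequality and hypercontractivity. Since $\|h_\alpha h_{\alpha'}\|_2\le3^k$, the entries $\mathbb E[\phi_0^ag_bh_\alpha h_{\alpha'}]$ of $E$ differ from those of $U\otimes I$ by at most $3^k\eta$. Hence $\|E^{-1}\|\le2k^{3k}$. Condition 3 is immediate.

We now construct seeds for which $\phi_0$ and the $e_{b,\alpha}$ can be approximated by small networks.

#### A lattice seed

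Suppose $\sigma$ is not rough, $d>4\log(1/\varepsilon)$, and $\log^2d\le\log(1/\varepsilon)$. Let $r=\lceil\log_2k\rceil$ and $\omega^2=C_2k\log k$. Define
$$y=\omega z,\qquad\psi_1=y_1,\qquad\psi_{i+1}=y_{i+1}-2y_i,\qquad\phi_0=2\sum_{i=1}^r\cos\psi_i.$$
Then $y_i=\psi_i+2\psi_{i-1}+\dots+2^{i-1}\psi_1$, and these coefficients sum to $2^i-1$.

The greedy algorithm writes each $0\le b<k$ as $\sum_in_i(2^i-1)$ with $n_i\in\{0,1,2\}$. Set
$$g_b=\cos\Big(\sum_in_iy_i\Big)=\cos\Big(\sum_im_i\psi_i\Big).$$
Here the $m_i$ are nonnegative integers with sum $b$. So $g_b$ is a harmonic of order $b$ in the angles $\psi_i$. Nevertheless, all frequencies of $\phi_0$ and $g_b$ in $z$ have length at most $3\sqrt r\,\omega\le\sqrt d/64$.

Let $U_{ab}$ be the average of $\phi_0^ag_b$ over $y$ in the torus. Under this average the $\psi_i$ are independent and uniform. Therefore
$$\sum_{a\ge0}U_{ab}\frac{x^a}{a!}=\prod_{i=1}^r\sum_{j\ge0}\frac{x^{m_i+2j}}{j!\,(m_i+j)!}=\frac{x^b}{\prod_im_i!}\big(1+P_b(x)\big),$$
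where the coefficients of $P_b$ are nonnegative and at most those of $e^{rx^2}-1$. At $x=1/(2\sqrt r)$, the matrix with entries $U_{ab}\,x^{a-b}\prod_im_i!/a!$ is thus the identity plus a nonnegative matrix with column sums below $1/3$. Undoing the scaling gives $\|U^{-1}\|\le k^{3k}$.

The functions $\phi_0^a$ and $\phi_0^ag_b$ have frequencies in $\omega\mathbb Z^r$, and their coefficients have absolute sum at most $(2r)^k$. By (4.5), their nonzero frequencies contribute at most $(2r)^ke^{k-\omega^2/4}\le\eta$ in degrees up to $2k$. In particular, $\operatorname{Var}\phi_0$ is close to $2r$. So we have a seed.

By (4.3), $\phi_0$ is within $\eta/2$ of a network of mass at most $\mathrm{poly}$. Expanding $h_\alpha$ into monomials shows that $e_{b,\alpha}$ is within $\eta/2$ of a network of mass at most $d^{Ck}\mathrm{poly}\le\Lambda\cdot\mathrm{poly}$.

In (4.2) we have $m\le\exp(C\log^2d)\le\mathrm{poly}$ and $\lambda=Cde^{-c_0d}\le\Lambda^{-21}$. Lemma 4.2 therefore reduces all widths to $\mathrm{poly}$, with additional error $\eta/2$. The correction coefficients from Lemma 4.3 are at most $\Lambda^{-17}$, so the solution has mass at most $\mathrm{poly}$. There are at most $k(k+1)^r\le\mathrm{poly}$ correction terms, so its width is also at most $\mathrm{poly}$.

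#### A polynomial seed

Suppose $d\le4\log(1/\varepsilon)$, so that $e^d\le\mathrm{poly}$. Let $r=k^{10}$ and $p=C_2k$, with $C_2$ an integer. Put $\nu(z)=|z|^2/r-1$, and let $P$ be the degree-$p$ Taylor polynomial of $(1+\nu)^{-p/2}$ at $\nu=0$. Let $Y_0,\dots,Y_{k-1}$ be independent copies of
$$Y(z)=P(\nu(z))\,r^{-p/2}\langle\Xi,z^{\otimes p}\rangle,$$
where $\Xi$ has independent standard Gaussian entries. Define
$$\phi_0=\sum_{j<k}jY_j^2,\qquad g_b=Y_b^2.$$

The covariance of the Gaussian process $Y$ is
$$K(z,z')=P(\nu(z))P(\nu(z'))(z\cdot z'/r)^p.$$
Both $K(z,z)-1$ and $K(z,z')$ are polynomials in $\nu(z)$, $\nu(z')$ and $z\cdot z'/r$. All their monomials have degree between $p$ and $3p$, and their coefficients have absolute sum at most $C^p$. For independent $z,z'\sim\gamma$, hypercontractivity bounds the $L^{k^3}$ norm of each of the three variables by $2k^{-2}$. Hence
$$\|K(z,z)-1\|_{4k}\le k^{-p},\qquad\|K(z,z')\|_{4k}\le k^{-p}. \tag{4.6}$$

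Let $\Phi$ be one of the functions $\phi_0^a$ with $a\le k$, or $\phi_0^ag_b$ with $a<k$. Let $\bar\Phi$ be its mean when the $Y_j$ are replaced by independent standard normal variables. By Wick's formula,
$$\mathbb E_\Xi\big[(\Phi(z)-\bar\Phi)(\Phi(z')-\bar\Phi)\big]$$
is a polynomial of degree at most $2k$ in $K(z,z)-1$, $K(z',z')-1$ and $K(z,z')$. It has no constant term, and its coefficients have absolute sum at most $k^{Ck}$. By (4.6), its $L^2(\gamma\otimes\gamma)$ norm is at most $k^{Ck-p}$. Thus every Hermite coefficient of $\Phi-\bar\Phi$ has mean square at most $k^{Ck-p}$.

Only $k^{Ck}$ coefficients are relevant. Also $\mathbb E_\Xi\mathbb E_zY^{8k}\le2(8k)^{4k}$. For large $C_2$, some outcome therefore has $\|Y_j\|_{8k}\le C\sqrt k$ for all $j$, and has the part of every $\Phi-\bar\Phi$ of degree at most $2k$ bounded by $\eta$ in norm. Fix it. Then $\operatorname{Var}\phi_0$ is close to $2\sum_jj^2$.

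Take $U_{ab}=\bar\Phi$ for $\Phi=\phi_0^ag_b$. We have
$$\sum_{a\ge0}U_{ab}\frac{x^a}{a!}=\frac{Z(x)}{1-2bx},\qquad Z(x)=\prod_{j<k}(1-2jx)^{-1/2}.$$
So $U$ is the product of $\operatorname{diag}(a!)$, the triangular matrix of multiplication by $Z$, and the Vandermonde matrix $((2b)^a)$. Cauchy's estimate for $1/Z$ on $|x|=1/(4k)$ bounds the entries of the inverse of the second factor by $(8k)^k$. Lagrange interpolation bounds those of the inverse of the third by $(2k)^k$. Hence $\|U^{-1}\|\le k^{3k}$, and we have a seed.

The functions $\phi_0$ and $e_{b,\alpha}$ are polynomials of degree $O(k)\le d$, whose coefficients have absolute sum $k^{O(k)}$. Apply Lemma 4.1 with $\xi=0$ and the $t$ of (3.1). For $j\le d$,
$$s^{-j}/A(t)\le\max\{1,t_0/t\}^d/A(t)\le\varepsilon^{-2}.$$
Each of these polynomials is therefore within $\eta/2$ of a network of mass $k^{O(k)}\varepsilon^{-2}\le\mathrm{poly}$. Apply Lemma 4.2 with the zero subspace and $\lambda=\sqrt q$, and then Lemma 4.3. Since $\Lambda\le\mathrm{poly}$, the solution has mass and width at most $\mathrm{poly}$. This completes the proof of Lemma 3.2. ∎

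## 5 Query complexity via pairwise independence

We keep the hypotheses of Theorem 2.2. For fixed $x,x'$, the pair $(Z,Z')=(W_1x,W_1x')$ has law $\mathcal N(0,\Sigma\otimes I_r)$, where $\Sigma=\Sigma(x,x')$.

**Lemma 5.1.** *If $\|\Sigma-I\|\le\theta$ and $F,G\in L^2(\gamma)$, then*
$$\big|\mathbb EF(Z)G(Z')-\mathbb E_\gamma F\,\mathbb E_\gamma G\big|\le\sqrt B\Big(\theta^{k/4}\|F\|_2\|G\|_2+\|\Pi F\|_2\|G\|_2+\|F\|_2\|\Pi G\|_2\Big).$$

*Proof.* The density of $\mathcal N(0,1+\lambda)$ relative to $\gamma$ has only even Hermite components. Its component of degree $2j$ has squared norm $\binom{2j}j(\lambda/2)^{2j}$. Diagonalize $\Sigma$, and let $\ell_{2j}$ be the components of the relative density $\ell$ of $(Z,Z')$. Multiplying the $2r$ generating functions gives
$$\sum_j\theta^{-j}\|\ell_{2j}\|_2^2\le(1-\theta)^{-r}\le B.$$
So $\|\ell\|_2\le\sqrt B$, and the part of $\ell$ above degree $k$ has norm at most $\theta^{k/4}\sqrt B$. The part of $F\otimes G$ in degrees $1,\dots,k$ has norm at most $\|\Pi F\|_2\|G\|_2+\|F\|_2\|\Pi G\|_2$. Now apply Cauchy–Schwarz. ∎

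**Lemma 5.2.** *If $g:\mathbb R^r\to\mathbb R$ is $B$-Lipschitz and $\operatorname{Var}_\gamma g\ge1/2$, then its law under $\gamma$ dominates $cB^{-3}$ times Lebesgue measure on an interval of length $1/2$.*

*Proof.* By Gaussian isoperimetry, $g$ has the same law as a nondecreasing $B$-Lipschitz function $g^*$ of one standard normal variable. Define $M>0$ by $e^{-M^2/4}=1/(10B)$. If $g^*(M)-g^*(-M)<1/2$, then
$$\|g^*-g^*(0)\|_2\le\tfrac12+Be^{-M^2/4}<1/\sqrt2,$$
which is a contradiction. So $g^*([-M,M])$ contains an interval of length $1/2$. The Gaussian density on $[-M,M]$ is at least $cB^{-2}$, and $g^*$ expands Lebesgue measure by a factor of at most $B$. ∎

Let $S,S'$ be independent copies of $N^{-1/2}\sum_j\phi(Z_j)$, where the $Z_j\sim\gamma$ are independent. Let $\Delta(x,x')$ be the total variation distance between $(f_W(x),f_W(x'))$ and $(S,S')$. We bound it by Lindeberg's replacement method after splitting off a smooth component, a standard device for limit theorems in total variation (see [BC]).

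**Lemma 5.3.** *If $\|\Sigma(x,x')-I\|\le\theta$, then $\Delta(x,x')\le B^{21}\eta$, where $\eta=\delta+\theta^{k/4}+B^{-k}$.*

*Proof.* We may assume $\eta\le B^{-21}$. Let $X=(\phi(Z),\phi(Z'))$, and let $\tilde X$ be the same vector for $\Sigma=I$. Gaussian concentration gives $\|\phi\|_{2k}\le B^2$. Together with the Lipschitz bound and $r\le B$, this shows that each coordinate of $X$ and $\tilde X$ has $L^{k+1}$ norm at most $B^3$. Lemma 5.1 gives
$$|\mathbb EX^\alpha-\mathbb E\tilde X^\alpha|\le2\sqrt B\,\eta\,B^{2|\alpha|},\qquad|\alpha|\le k. \tag{5.1}$$

Both $\mathcal N(0,\Sigma\otimes I_r)$ and $\mathcal N(0,I_{2r})$ dominate $B^{-1}\mathcal N(0,(1-\theta)I_{2r})$. By (5.1) for the covariance $(1-\theta)I$, the function $\phi(\sqrt{1-\theta}\,z)$ has variance at least $1/2$. Lemma 5.2 now shows that the laws of $X$ and $\tilde X$ each contain, with weight $B^{-8}$, the uniform distribution on a square of side $1/2$.

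In a sum of $N$ independent copies of $X$, replace the terms by copies of $\tilde X$ one at a time. At each step, condition on which of the other $N-1$ terms are drawn from the uniform component. By a Chernoff bound, at least $(k+1)B^{10}$ of them are, except with probability $B^{-k}$.

A sum of $B^{10}$ such uniform vectors has a density that is a product of two unimodal densities, each bounded by $CB^{-5}$. Its first partial derivatives therefore have $L^1$ norm at most $CB^{-5}$. Average any $[0,1]$-valued test function over the other terms. Using one group of $B^{10}$ terms for each derivative, we obtain a function $H$ of the remaining term with
$$|\partial^\alpha H|\le(CB^{-5})^{|\alpha|},\qquad|\alpha|\le k+1.$$
Taylor's formula and (5.1) give
$$|\mathbb EH(X)-\mathbb EH(\tilde X)|\le2\sqrt B\,\eta\sum_{|\alpha|\ge1}\frac{(CB^{-3})^{|\alpha|}}{\alpha!}+2(CB^{-2})^{k+1}\le2\eta.$$
Each replacement costs at most $3\eta$, and $3N\le B^{21}$. ∎

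The passage from pairwise independence to a query bound follows the variance argument in [CGKM].

*Proof of Theorem 2.2.* We may assume $\tau\le1$. Lemma 5.3 gives $\mathbb E\Delta(x,x')\le\tau$. For a query $h$, put $\bar h(x,y)=h(x,y)-\mathbb E_Sh(x,S)$. Then
$$\mathbb E_W\big(\mathbb E_x\bar h(x,f_W(x))\big)^2=\mathbb E_{x,x'}\mathbb E_W\big[\bar h(x,f_W(x))\,\bar h(x',f_W(x'))\big]\le2\tau.$$
So the answer $\mathbb E_{x,S}\,h(x,S)$ is valid for $\mathrm{VSTAT}(Q)$ except with probability $2\tau Q^2$ over $W$. The oracle gives this answer whenever it is valid, and the exact value otherwise.

Fix the algorithm's random choices. The answers $\mathbb E_{x,S}\,h(x,S)$ determine a sequence of queries and an output $g$ that do not depend on $W$. The actual run agrees with this one except with probability $2\tau Q^3$.

Let $u(y)$ be $y$ or $y^2-1$, so that $\mathbb Eu(S)=0$. Put $K(x,x')=\mathbb E_W[u(f_W(x))u(f_W(x'))]$. An optimal coupling and Cauchy–Schwarz give
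$$|K(x,x')|\le B^C\Delta(x,x')^{1/2}(1+|x|/\rho)^2(1+|x'|/\rho)^2.$$
Logconcavity gives $\mathbb E|x|^8\le Cn^4\le C\rho^8$. Hence, for every fixed unit vector $v\in L^2(\mathcal D)$,
$$\mathbb E_W\langle u(f_W),v\rangle^2\le(\mathbb EK^2)^{1/2}\le B^C\tau^{1/4}. \tag{5.2}$$
Taking $v=1$ with both choices of $u$ shows that $\operatorname{Var}_{\mathcal D}f_W\ge1/2$, except with probability $B^C\tau^{1/4}$.

If $g=0$ or $g\notin L^2(\mathcal D)$, the error bound in (1.1) is immediate. Otherwise, take $v=g/\|g\|_2$ and note that
$$\mathbb E_{\mathcal D}(f_W-g)^2\ge\mathbb E_{\mathcal D}f_W^2-\langle f_W,v\rangle^2.$$
By (5.2), $\langle f_W,v\rangle^2$ exceeds $1/Q$ with probability at most $B^C\tau^{1/4}Q$. Since $Q=\tau^{-1/8}$, the failure probabilities sum to at most $B^C\tau^{1/8}$. ∎
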